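# Privacy Without Sensitivity: The End-to-End Skyline for Private Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Private inference-time alignment protects a reward model's training data by adding noise calibrated to the model's worst-case sensitivity. Jain, Bhattad and Ray Chowdhury showed that this can cost little regret, and left end-to-end guarantees open. We determine the optimal regret, up to absolute constants, when no sensitivity bound is available.

Consider $T$ prompts answered under $(\varepsilon,\delta)$-differential privacy, comparators of coverage $C$, and put $K=\sqrt{T\log(2/\delta)}/\varepsilon$. Given $k$ reward models trained on disjoint data, with root-mean-square error $\eta$ and mutual disagreement $v\le\eta$, the minimax regret is $\Theta(\min\{1,\sqrt C(\eta+vK/k)\})$ once $k\varepsilon$ exceeds a polylogarithm. Given $m$ annotators and a black-box trainer with a regular learning curve $\eta(\cdot)$, it is $\Theta(\min\{1,\sqrt C\,\eta(m/K)\})$ once $T$ exceeds a polylogarithm. In the worst case, privacy therefore costs as much as discarding all but a $1/K$ fraction of the annotators. Both lower bounds are attained by PrivRace, a noisy Best-of-$N$ rule that is private for arbitrary reward models and avoids the $\log C$ factor usual in private selection.

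## 1 Introduction

Inference-time alignment improves a frozen language model by generating several responses and letting a reward model choose among them. Huang et al. [2] identified the best possible regret, called the *skyline*. It is $\sqrt C\,\eta$, where $\eta$ is the root-mean-square error of the reward model and $C$ is the coverage coefficient of the comparator.

The chosen response also reveals information about the annotators who trained the reward model. Jain, Bhattad and Ray Chowdhury [1] control this leakage with two mechanisms, PrivBoN and PrivITP. Both are calibrated to the *sensitivity* $\Delta_r$, the largest change that one annotator can cause in any score. Their analysis finds privacy to be free when $\varepsilon\ge2\Delta_r\sqrt C/\eta$.

This treats $\Delta_r$ and $\eta$ as separate inputs, although one training procedure determines both. An accurate model must react to rare examples, so it cannot always be insensitive. Moreover, the only bound on $\Delta_r$ available for a black-box trainer is the full reward range, which is the value used for the budgets reported in [1]. We ask what regret is achievable when privacy must hold for every trainer, and accuracy is assumed only for utility.

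Our *contributions* are as follows.

**(1) The private skyline** (Section 3). We prove lower bounds for all private algorithms, first for a fixed ensemble of reward models and then from raw data. We also show that no trainer can bring the worst-case guarantees of [1] below order $m^{-1/3}$ on a simple family where the optimal exponent is $1/2$.

**(2) PrivRace** (Section 4). We match the two skylines up to absolute constants with an online algorithm. Its privacy cost is governed by the disagreement between reward models, so errors that the models share use no privacy budget. The resulting threshold for free privacy does not involve $C$. The main new ingredient is a *race stability lemma* for the winner of a noisy maximum.

## 2 Preliminaries

**Inference-time alignment.** A session consists of prompts $x_1,\dots,x_T$. The base policy is $\pi_0$, the response space is countable, and the true reward $r^*$ and all reward models take values in $[0,1]$. We average over the session:
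$$\|f\|^2=\frac1T\sum_t\mathbb E_{y\sim\pi_0(\cdot|x_t)}f(x_t,y)^2,\qquad C^{\pi^*}=\|\pi^*/\pi_0\|^2 .$$
An algorithm that returns $\hat y_1,\dots,\hat y_T$ has regret
$$\mathrm{Reg}=\frac1T\sum_t\Big(\mathbb E_{y\sim\pi^*(\cdot|x_t)}r^*(x_t,y)-\mathbb E\,r^*(x_t,\hat y_t)\Big).$$
Comparators satisfy $C^{\pi^*}\le C$, where $C\ge4$. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide absolute constants only.

**Ensembles.** An ensemble is a list $D=(r_1,\dots,r_k)$ of reward models, called members. For $0<v\le\eta\le1$, it is *$(\eta,v)$-accurate* if some set $\mathcal G$ of at least $39k/40$ members satisfies
$$\|r_j-r^*\|\le\eta\quad\text{and}\quad\|r_j-r_l\|\le v\qquad(j,l\in\mathcal G).$$

**Trainers.** In the end-to-end setting, $D$ consists of $m$ independent records from an unknown population, one per annotator. The algorithm is also given a trainer $\mathcal A$. A non-increasing function $\eta:[1,\infty)\to(0,1]$ is a *learning curve* for the problem if $\mathbb E\|\mathcal A(S)-r^*\|^2\le\eta(m')^2$ for samples $S$ of every size $m'$. It is *regular* if $m'\eta(m')^2$ is non-decreasing, as for the rates $(m')^{-\alpha}$ with $0\le\alpha\le1/2$. Regret here is also averaged over $D$.

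**Differential privacy.** Two inputs are adjacent if they differ in one member, or in one record. An algorithm is $(\varepsilon,\delta)$-DP if $\Pr_D[A]\le e^\varepsilon\Pr_{D'}[A]+\delta$ for all adjacent $D,D'$ and all sets $A$ of session transcripts. This must hold for inaccurate inputs too. If two inputs differ in $N$ places, iteration gives
$$\Pr_D[A]+\delta_0\le e^{N\varepsilon}\big(\Pr_{D'}[A]+\delta_0\big),\qquad\delta_0=\frac{\delta}{e^\varepsilon-1}\le\frac\delta\varepsilon.\tag{1}$$
Throughout, $0<\varepsilon\le1$ and $0<\delta\le(\varepsilon/(10T))^2$, and we write
$$\Lambda=\log(2/\delta),\qquad K=\sqrt{T\Lambda}/\varepsilon .$$

## 3 The Private Skyline

### 3.1 Accuracy forces sensitivity

Take one prompt and two responses, with $\pi_0(1)=p\le1/2$, $r^*(0)=3/4$ and $r^*(1)=b\in\{0,1\}$. Each record is a Bradley–Terry comparison of two independent draws from $\pi_0$. Estimating $b$ by majority vote gives mean-squared error at most $pe^{-\Omega(pm)}=O(1/m)$.

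**Proposition 3.1 (One prompt).** *On this family:*

*(a) A deterministic trainer with sensitivity $\Delta_r$, and mean-squared error at most $\eta^2\le1/32$ for all $p,b$, satisfies $\Delta_r\eta^2\ge1/(64m)$.*

*(b) Every $(\varepsilon,\delta)$-DP algorithm has regret at least $\frac1{28}\min\{1,\sqrt{C/(m\varepsilon)}\}-\delta/\varepsilon$ for some $p,b$ and comparator.*

The PrivBoN and PrivITP bounds of [1] are of order at least $\eta+\Delta_r/\varepsilon$ and $\sqrt{\eta^2+\Delta_r/\varepsilon}$, respectively. By (a), for $m\varepsilon\ge1$ their worst-case values are of order at least $(m\varepsilon)^{-1/3}$ and $(m\varepsilon)^{-1/4}$, whichever trainer is used. For a trainer with $\eta\asymp m^{-1/2}$, the free-privacy threshold $2\Delta_r\sqrt C/\eta$ grows like $\sqrt m$. Corollary 4.3 attains the rate in (b) up to logarithms.

### 3.2 Regret lower bounds

The next two bounds hold even for algorithms that see every prompt in advance and have unlimited computation.

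**Theorem 3.2 (Ensemble skyline).** *Let $k\ge\Lambda/(4\varepsilon)$. There is a base policy on three responses such that every $(\varepsilon,\delta)$-DP algorithm satisfies*
$$\mathrm{Reg}\gtrsim\min\Big\{1,\ \underbrace{\sqrt C\,\eta}_{\text{model error}}+\underbrace{\sqrt C\,vK/k}_{\text{privacy}}\Big\}$$
*for some true reward, $(\eta,v)$-accurate ensemble and comparator. If instead $k\le\Lambda/(4\varepsilon)$ and $T\ge900\Lambda$, the regret is at least $1/100$ on some ensemble whose members all equal $r^*$.*

An algorithm with the raw records need not split them into an ensemble. In the worst case this freedom does not help.

**Theorem 3.3 (End-to-end skyline).** *Let $\eta(\cdot)$ be regular, $T\ge900\Lambda$ and $m\ge K$. There are a base policy and a trainer such that every $(\varepsilon,\delta)$-DP algorithm satisfies*
$$\mathrm{Reg}\gtrsim\min\{1,\sqrt C\,\eta(m/K)\}$$
*for some comparator, on some problem with learning curve $\eta(\cdot)$.*

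**Remark 3.4 (Scope).** In the hard problem, one annotator's record carries information about every prompt. The theorem thus describes what a learning curve alone can guarantee under annotator-level privacy. If $r^*$ lies in a known small class, private training can remove the dependence on $T$.

Appendix B contains the proofs.

## 4 PrivRace: Private Ensemble Best-of-N

PrivBoN can be viewed as a race. A threshold $\lambda$ descends, candidate $i$ fires with cumulative hazard $e^{(\hat r_i-\lambda)/\sigma}$, and the first candidate to fire is returned. PrivRace builds the hazards from the votes of an ensemble instead.

**Algorithm.** Let $n$ be the number of candidates and $L=\log n$. For a smoothing scale $\tau>0$, define
$$G(q)=\min\Big\{1,\frac{\log(1+e^{L(2q-1)})}{L}\Big\}^2,\qquad\psi(w)=\frac{w^2}{w+\tau}\quad(w\ge0).$$
The function $G$ suppresses candidates supported only by a minority. The function $\psi$ smooths the ReLU weight of $\chi^2$-pessimism [2].

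> **Algorithm 1: PrivRace**
>
> **Input:** members $r_1,\dots,r_k$; parameters $n,\beta,\tau,v$.
>
> Set $\rho=v\sqrt{2T}$ and draw $Z_0\sim\mathrm{Lap}(16/(k\varepsilon))$. For $t=1,\dots,T$:
>
> 1. Draw $y_{t1},\dots,y_{tn}\sim\pi_0(\cdot|x_t)$ independently. Let $d_t(f,f')^2=\sum_{t'\le t}\frac1n\sum_i(f-f')^2(x_{t'},y_{t'i})$.
> 2. Let $N_j$ be the fraction of $l\in[k]$ with $d_t(r_j,r_l)\le\rho$. Set $\omega_j=(3N_j-2)_+$ and $W_t=\frac1k\sum_j\omega_j$.
> 3. Draw $Z_t\sim\mathrm{Lap}(32/(k\varepsilon))$. If $W_t+Z_t\le3/4+Z_0$, halt, and answer this and all later prompts from $\pi_0$.
> 4. Set $\nu_j=\omega_j/(kW_t)$, or $\nu_j=1/k$ if $W_t=0$. For $\lambda\le1$ define
> $$F_i(s)=\sum_j\nu_j\mathbf 1\{r_j(x_t,y_{ti})\ge s\},\qquad u_i(\lambda)=\int_\lambda^1G(F_i(s))\,\psi'(s-\lambda)\,ds .$$
> 5. Draw independent $E_i\sim\mathrm{Exp}(1)$ and solve $u_i(S_i)=n\beta E_i$.
> 6. With probability $1/n$, return a uniform candidate. Otherwise return the candidate with the largest $S_i$.

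**Privacy guarantee.** Let $c_1$ be a sufficiently large absolute constant.

**Theorem 4.1 (PrivRace privacy).** *Suppose $n\ge k\ge c_1\Lambda L^2/\varepsilon$ and $\beta\tau\ge c_1(vK/k)^2$. Then PrivRace is $(\varepsilon,\delta)$-DP for arbitrary ensembles and adaptively chosen prompts.*

Underestimating $v$ can make the algorithm halt early, but it cannot compromise privacy.

**Regret guarantee.** For utility, the prompts are fixed in advance, although the algorithm sees them one at a time.

**Theorem 4.2 (PrivRace regret).** *Under the conditions of Theorem 4.1, for every $(\eta,v)$-accurate ensemble,*
$$\mathrm{Reg}\le\underbrace{26\beta C}_{\chi^2\text{ bias}}+\underbrace{8\eta^2/\beta}_{\text{overoptimization}}+\underbrace{\tau}_{\text{privacy}}+\underbrace{\frac1{n\beta}+\sqrt{\frac Cn}+\frac{3k^2}{nv^2}}_{\text{finite sample}} .$$

**Optimal regularization.** Choose
$$n=\lceil Ck^2/v^3\rceil,\qquad\beta=\frac{\eta+vK/k}{\sqrt C},\qquad\tau=\frac{c_1(vK/k)^2}{\beta}.$$
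The finite-sample terms are then $O(v)$. Provided $k\ge c_1\Lambda\log^2(n)/\varepsilon$, we obtain
$$\mathrm{Reg}\lesssim\sqrt C\,(\eta+vK/k).\tag{2}$$
This matches Theorem 3.2 for every $T$. By the second part of that theorem, the condition on $k$ is necessary up to the factor $\log^2n$ when $T\ge900\Lambda$.

**When privacy is free.** In the range where the regret is non-trivial, the non-private skyline is attainable exactly when
$$\varepsilon\gtrsim\frac v\eta\cdot\frac{\sqrt{T\Lambda}}{k}.$$
Since $v\le\eta$, it suffices that $k\ge K$, a condition that involves no unknown quantity. More generally, a fixed ensemble supports order $(k\varepsilon\alpha)^2/(Cv^2\Lambda)$ prompts at regret $\alpha\gtrsim\sqrt C\eta$.

**Comparison with earlier mechanisms.** Averaging the members gives a reward model with $\Delta_r=1/k$. With advanced composition, the mechanisms of [1] then need noise of order at least $K/k$. Their bounds are vacuous for $k\le K$, even if every member is perfect. One could instead privately estimate all $nT$ candidate rewards using [9] and Gaussian noise. This multiplies the privacy term of (2) by $\sqrt n\ge\sqrt C$.

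### 4.1 End-to-end deployment

Training on $k$ disjoint shards turns any trainer into an ensemble in which one record affects one member.

**Corollary 4.3 (Any trainer).** *Let $\ell=\log(Cm/\eta(m))$ and $k=\lceil K+9c_1\Lambda\ell^2/\varepsilon\rceil$, and suppose $k\le m$. PrivRace on $k$ shards is $(\varepsilon,\delta)$-DP and has regret $O(\sqrt C\,\eta(\lfloor m/k\rfloor))$. If $\eta(\cdot)$ is regular and $T\ge900\Lambda\ell^4$, the minimax regret is therefore*
$$\Theta\Big(\min\Big\{1,\ \sqrt C\,\eta\Big(\frac{m\varepsilon}{\sqrt{T\log(2/\delta)}}\Big)\Big\}\Big).$$

**Conclusion.** Without a sensitivity assumption, the optimal private regret is the ordinary skyline evaluated at $m/K$ annotators. The results are theoretical: the constants and the number of candidates are not optimized, and we report no experiments. The smallest usable ensemble size, and the end-to-end rate for very short sessions, remain open at the level of logarithmic factors.

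## A Related work

*Alignment.* The closest work is [1]. The regret framework, and the completion of squares behind Lemma C.4, come from [2]. Reward ensembles were used without privacy in [15]. Cho and Sun [16] privatize the reward model during training and obtain a policy by post-processing.

*Private prediction.* Training on disjoint shards is the subsample-and-aggregate method [3], used for prediction in [4, 5]. Proposition 3.1 adapts the rare-example arguments for private and stable classification in [5, 6]. Agreement among models is exploited for classification in [7] and for generation in [8]. Our members are close only in $L^2(\pi_0)$, and their favourite responses may all differ.

*Techniques.* Step 2 of PrivRace is an online version of the FriendlyCore weights [9], and Step 3 is AboveThreshold [10]. Our lower bounds use fingerprinting [11] in its Gaussian form [12], with the replication argument of [13] for the factor $\sqrt\Lambda$. Selecting $T$ out of $d\gg T$ items from arbitrary counts requires $\Omega(\sqrt T\log d)$ records [14]. Bound (2) shows that under mean-square accuracy no such logarithm multiplies $\sqrt T$. This rests on Lemmas C.1 and C.2, which to our knowledge are new.

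## B Proofs for the Private Skyline

### B.1 Proof of Proposition 3.1

Let $D_\varnothing$ consist of $m$ comparisons of response $0$ with itself. Select each position independently with probability $1-(1-p)^2$. Replace the selected records by records conditioned to involve response $1$, labelled according to $b$. The resulting $D_b$ has the correct distribution. The number $N$ of selected positions is binomial, is independent of $D_\varnothing$, and has $\mathbb EN\le2pm$.

(a) Take $p=16\eta^2$. Then $\mathbb E|\hat r_{D_b}(1)-b|\le\eta/\sqrt p=1/4$ for both values of $b$. Hence
$$\tfrac12\le\mathbb E|\hat r_{D_1}(1)-\hat r_{D_0}(1)|\le\Delta_r\,\mathbb EN\le32m\eta^2\Delta_r .$$

(b) Take $p=\min\{1/C,1/(6m\varepsilon)\}$, and let $q_b$ be the probability of returning $1$ on $D_b$. Comparing both datasets with $D_\varnothing$ through (1) gives
$$\frac{q_1+\delta_0}{q_0+\delta_0}\le\frac{\mathbb Ee^{\varepsilon N}}{\mathbb Ee^{-\varepsilon N}}\le e^{6pm\varepsilon}\le3 .$$
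For $b=1$, let the comparator put mass $\sqrt{Cp/2}$ on response $1$. Its coverage is at most $C/2+2\le C$. For $b=0$, let it always return $0$. The two regrets sum to
$$\tfrac14\big(\sqrt{Cp/2}-q_1\big)+\tfrac34q_0\ge\tfrac14\big(\sqrt{Cp/2}-2\delta_0\big),$$
and one of them is at least half of this. ∎

### B.2 A hard family

Use $T$ distinct prompts and responses $\{-1,0,1\}$, with $\pi_0(\pm1)=1/C$. Write $[w]$ for $w$ clipped to $[-1/2,1/2]$. Given an amplitude $a>0$ and $b\in\mathbb R^T$, put
$$r_b(x_t,y)=\tfrac12+y\,[ab_t].$$
Clipping is a contraction, so
$$\|r_b-r_{b'}\|^2\le\frac{2a^2}{CT}\,|b-b'|_2^2.\tag{3}$$
The comparator returns the better of $\pm1$ at each prompt, and has coverage $C$.

Draw $\mu\sim\mathcal N(0,s^2I_T)$ and independent $\xi_1,\dots,\xi_h\sim\mathcal N(0,I_T)$. Define *rows* $X_l=\mu+\xi_l$, let $\bar X$ be their mean, and set $r^*=r_{\bar X}$. Let $g=\lfloor\Lambda/(4\varepsilon)\rfloor$. Since $\Lambda>5$, we have $g\ge\Lambda/(8\varepsilon)$.

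**Lemma B.1 (Fingerprinting).** *Suppose $s\ge1$, $hs\le\frac1{30}\sqrt{T/\Lambda}$ and $as\le1/20$. Form an input in which each entry is blank or a fixed function of one row, using an assignment independent of $(\mu,\xi)$. Suppose each row is used more than $g$ times with probability at most $1/T$. Then for every $(\varepsilon,\delta)$-DP algorithm and every set $\mathcal E$ with $\Pr[X\in\mathcal E]\ge0.99$, some $X\in\mathcal E$ gives regret at least $as/5$.*

*Proof.* Let $f\in\{-1,0,1\}^T$ be the vector of responses.

**Step 1: Correlation with one row.** Let $f'$ be the output after $\xi_l$ is resampled. It is independent of $\xi_l$, so
$$\Pr\big[\langle f',\xi_l\rangle>\sqrt{2T\Lambda}\big]\le e^{-\Lambda}.$$
Whenever row $l$ is used at most $g$ times, apply (1) conditionally on the assignment and all the Gaussians. This gives
$$\Pr\big[\langle f,\xi_l\rangle>\sqrt{2T\Lambda}\big]\le e^{\Lambda/4}\Big(e^{-\Lambda}+\frac\delta\varepsilon\Big)+\frac1T\le\frac2T,$$
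where we used $\delta=2e^{-\Lambda}$ and $e^{-\Lambda/2}\le\varepsilon/(10T)$. Since $\mathbb E\langle f,\xi_l\rangle^2\le T^2$, Cauchy–Schwarz yields
$$\mathbb E\langle f,\xi_l\rangle\le\sqrt{2T\Lambda}+\sqrt{2T}\le3\sqrt{T\Lambda}.$$

**Step 2: Correlation with the mean.** Gaussian conjugacy gives $\mathbb E[\mu\mid X]=\frac{hs^2}{1+hs^2}\bar X$, and so $\mathbb E[\sum_l\xi_l\mid X]=\frac h{1+hs^2}\bar X$. Given $X$, the output is independent of $\mu$. Therefore
$$\frac1T\mathbb E\langle f,\bar X\rangle=\frac{1+hs^2}{hT}\sum_l\mathbb E\langle f,\xi_l\rangle\le6hs^2\sqrt{\Lambda/T}\le\frac s5 .$$

**Step 3: Regret.** The loss at prompt $t$ is $|[a\bar X_t]|-f_t[a\bar X_t]$, which lies in $[0,2a|\bar X_t|]$. We have $\mathbb E|\bar X_t|\ge0.79s$ and $\mathbb E\bar X_t^2\le2s^2$.

Since $|w-[w]|\le w^2/2$, removing the clipping changes the expected loss by at most $2a^2s^2\le0.1as$. By Cauchy–Schwarz, the event $X\notin\mathcal E$ contributes at most $0.2\sqrt2\,as<0.283as$. The event $X\in\mathcal E$ therefore contributes at least
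$$(0.79-0.2-0.1-0.283)\,as>as/5$$
to the expected regret. ∎

### B.3 Proof of Theorem 3.2

**Model error.** Let every member equal $1/2$, and let $r^*(x_t,y)=1/2\pm yb$ with $b=\min\{1/2,\eta\sqrt{C/2}\}$. The ensemble is $(\eta,v)$-accurate for both signs, and the two regrets average to $b$. Since $v\le\eta$, this proves the bound when $K/k<480$.

**Privacy.** Suppose $K/k\ge480$. Divide the members into $h=\lceil k/g\rceil\le16k\varepsilon/\Lambda$ groups of size at most $g$, and let those in group $l$ equal $r_{X_l}$. Choose
$$s=\frac K{480k},\qquad a=\min\Big\{\frac1{20s},\frac{v\sqrt C}{200}\Big\}.$$
The conditions of Lemma B.1 hold.

By (3), $\mathbb E\|r_j-r^*\|^2\le2a^2/C$, so $\Pr[\|r_j-r^*\|>v/2]\le1/5000$. By Markov's inequality, with probability at least $0.99$ at most $k/40$ members are this far from $r^*$. On that event the ensemble is $(\eta,v)$-accurate. The lemma gives regret at least $as/5\gtrsim\min\{1,\sqrt C\,vK/k\}$. The larger of the two lower bounds is at least half their sum.

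**Small ensembles.** If $k\le g$ and $T\ge900\Lambda$, apply the lemma with $h=s=1$ and $a=1/20$. Every member is then $r_{X_1}=r^*$. ∎

### B.4 Proof of Theorem 3.3

Set $m_0=m/K$ and
$$s=1,\qquad h=\Big\lfloor\tfrac1{30}\sqrt{T/\Lambda}\Big\rfloor,\qquad p=\frac{hg}{e^9m}.$$
Since $K/480\le hg\le K/120$, we have $p\le1$ and $p\asymp1/m_0$.

A record equals each row $X_l$ with probability $p/h$ and is otherwise blank. The number of copies of a row among $m$ records is binomial with mean $g/e^9$. It exceeds $g$ with probability at most $e^{-8g}\le e^{-\Lambda}\le1/T$.

The trainer returns $r_{\hat b}$, where $\hat b$ is the mean of the non-blank records, or $0$ if there are none. Put $Q=\frac1{hT}\sum_l|X_l|_2^2$. Given $X$ and the number $N$ of non-blank records,
$$\mathbb E|\hat b-\bar X|_2^2\le\frac{TQ}{\max\{N,1\}}.$$
For $N\sim\mathrm{Bin}(m',p)$ we have $\mathbb E[1/\max\{N,1\}]\le\min\{1,2/(m'p)\}$.

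Since $\mathbb EQ=2$, the set $\mathcal E=\{Q\le200\}$ has probability at least $0.99$. For $X\in\mathcal E$, inequality (3) bounds the trainer's mean-squared error on $m'$ records by
$$c_2\frac{a^2}C\min\{1,m_0/m'\},$$
where $c_2$ is an absolute constant. Monotonicity and regularity give $\eta(m')^2\ge\eta(m_0)^2\min\{1,m_0/m'\}$. Hence, with
$$a=\min\{1/20,\ \eta(m_0)\sqrt{C/c_2}\},$$
every $X\in\mathcal E$ defines a problem with learning curve $\eta(\cdot)$. By Lemma B.1, one of these problems has regret at least $a/5$. ∎

## C Proofs for PrivRace

We use the following properties, all immediate from the definitions and differentiation.

- $G$ is non-decreasing and positive, with $G(1/4)\le1/n$, $G(3/4)\ge1/4$ and $G(1)=1$.
- $\sqrt G$ is $2$-Lipschitz and $\log G$ is $4L$-Lipschitz.
- $\psi(w)\ge w-\tau$, and $\psi'$ is increasing with $0\le\psi'\le\min\{1,2\sqrt{\psi/\tau}\}$.

For non-negative vectors write $\mathsf H(p,q)=|\sqrt p-\sqrt q|_2$.

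### C.1 Stability of a race

A *hazard* is a continuous, strictly decreasing function from $(-\infty,1]$ onto $[0,\infty)$. Given hazards $a_1,\dots,a_n$ with sum $A$, take independent scores with $\Pr[S_i\le\lambda]=e^{-a_i(\lambda)}$. Step 5 of PrivRace is the case $a_i=u_i/(n\beta)$. Candidate $i$ wins with probability
$$p_i=\int e^{-A}\,d(-a_i)=\int a_i\,d(e^{-A}),\tag{4}$$
where the second equality is integration by parts.

**Lemma C.1 (Race stability).** *Let hazards $(a_i)$ and $(b_i)$ have winning probabilities $p$ and $p'$.*

*(a) If $\mathsf H(a(\lambda),b(\lambda))\le\kappa$ for all $\lambda$, then $\mathsf H(p,p')\le3\kappa$.*

*(b) If $e^{-\gamma}a_i\le b_i\le e^\gamma a_i$ for all $i$, where $\gamma\le1/2$, then $p_i'\le e^{\gamma(1+M)}p_i+4e^{-M/2}$ for all $M\ge0$.*

*Proof.* Let $B=\sum_ib_i$. In both parts, the hypothesis makes the boundary terms in the integrations by parts vanish.

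(a) Since $\mathsf H(p,p')\le\sqrt2$, we may assume $\kappa\le1$. Introduce the hybrid
$$q_i=\int b_i\,d(e^{-A})=\int e^{-A}\,d(-b_i).$$
The reverse triangle inequality in $L^2(d(e^{-A}))$ gives
$$\mathsf H(p,q)^2\le\int\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\,d(e^{-A})\le\kappa^2 .$$
The same inequality in each $L^2(d(-b_i))$, summed over $i$, gives
$$\mathsf H(q,p')^2\le\int(e^{-A/2}-e^{-B/2})^2\,d(-B).$$
The hypothesis implies $|\sqrt A-\sqrt B|\le\kappa$. Substitute $x=\sqrt B$ and apply the mean value theorem to $e^{-x^2/2}$. Splitting at $x=2$, the last integral is at most
$$\kappa^2\int_0^\infty2x\sup_{|y-x|\le1}y^2e^{-y^2}\,dx\le\kappa^2\Big(\int_0^2\frac{2x}e\,dx+\int_1^\infty4y^3e^{-y^2}\,dy\Big)=\frac{8\kappa^2}e .$$
Thus $\mathsf H(p,p')\le(1+\sqrt{8/e})\kappa\le3\kappa$.

(b) By (4) and $B\ge(1-\gamma)A$,
$$p_i'\le e^\gamma\int a_i\,d(e^{-B})=e^\gamma\int e^{-B}\,d(-a_i)\le e^\gamma\int e^{-(1-\gamma)A}\,d(-a_i).$$
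The region $A\le M$ contributes at most $e^{\gamma(1+M)}p_i$. Since $d(-a_i)\le d(-A)$, the rest contributes at most $2\int_M^\infty e^{-x/2}dx$. ∎

**Lemma C.2 (Votes to hazards).** *Let non-increasing functions $F,F'$ with values in $[0,1]$ define $u,u'$ as in Step 4. For every $\lambda<1$,*
$$\big|\sqrt{u(\lambda)}-\sqrt{u'(\lambda)}\big|\le\frac4{\sqrt\tau}\int|F-F'|,\qquad\Big|\log\frac{u(\lambda)}{u'(\lambda)}\Big|\le4L\sup|F-F'| .$$

*Proof.* The second claim follows from the Lipschitz bound on $\log G$.

For the first, $G\circ F$ is non-increasing, so $G(F(s))\psi(s-\lambda)\le u(\lambda)$ for $s\in[\lambda,1]$. The same holds for $F'$. Hence
$$\begin{aligned}|G(F)-G(F')|\,\psi'&\le2|F-F'|\big(\sqrt{G(F)}+\sqrt{G(F')}\big)\cdot2\sqrt{\psi/\tau}\\&\le\frac4{\sqrt\tau}|F-F'|\big(\sqrt{u(\lambda)}+\sqrt{u'(\lambda)}\big).\end{aligned}$$
Integrate over $s$ and divide by $\sqrt{u(\lambda)}+\sqrt{u'(\lambda)}$. ∎

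### C.2 Proof of Theorem 4.1

Let $D'$ be obtained from $D$ by replacing $r_1$ with $r_1'$, and use primes for quantities computed from $D'$. Fix the prompts and candidates. For $j\ge2$ we have $|\omega_j-\omega_j'|\le3/k$, and so $|W_t-W_t'|\le4/k$. All the $\omega_j$ are non-increasing in $t$.

**Lemma C.3 (Total influence).** *Suppose $W_t,W_t'\ge1/2$ for all $t\le t^*$. Let $M_{ti}=\int|F_i-F_i'|$ in round $t$. Then $\sup|F_i-F_i'|\le13/k$ in each of these rounds, and*
$$\sum_{t\le t^*}\frac1n\sum_iM_{ti}^2\le(52\rho/k)^2 .$$

*Proof.* View $\nu,\nu'$ as distributions on the $k+1$ labelled functions $r_1,r_1',r_2,\dots,r_k$. For $j\ge2$,
$$|\nu_j-\nu_j'|\le\frac{|\omega_j-\omega_j'|}{kW_t}+\frac{|W_t-W_t'|}{kW_tW_t'}\le\frac{22}{k^2}.$$
For each of $r_1$ and $r_1'$, the difference is at most $2/k$. Call these bounds $c_f$. They do not depend on $t$, and $\sum_fc_f\le26/k$. The total variation distance is therefore at most $13/k$, which proves the first claim.

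Call a function *active* at time $t$ if it has positive weight under $D$ or $D'$. An active function is within $d_t$-distance $\rho$ of more than $2k/3$ members of the corresponding ensemble. Any two active functions therefore share such a neighbour with index other than $1$. Hence they are within $2\rho$ of each other.

Fix $f_0$ active at time $t^*$, and hence at all earlier times. Let $t_f\le t^*$ be the last time at which $f$ is active, ignoring functions that never are. Since $\nu-\nu'$ has total mass zero,
$$F_i(s)-F_i'(s)=\sum_f(\nu-\nu')(f)\big(\mathbf 1\{f(x_t,y_{ti})\ge s\}-\mathbf 1\{f_0(x_t,y_{ti})\ge s\}\big).$$
Integrating over $s$ gives
$$M_{ti}\le\sum_fc_f\,\mathbf 1\{t\le t_f\}\,|f-f_0|(x_t,y_{ti}).$$
By Minkowski's inequality, the square root of the sum in the lemma is at most $\sum_fc_f\,d_{t_f}(f,f_0)\le52\rho/k$. ∎

We prove privacy for the larger transcript that includes all candidates, the halting time and the selected indices. The prompt-choosing adversary may be taken deterministic.

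**Step 1: The halting time.** The probability of a transcript is a product of candidate probabilities, the probability of its halting time, and the selection probabilities. The candidate probabilities do not depend on $D$.

For the halting time we use AboveThreshold [10, Theorem 3.23]. For queries of sensitivity $\Delta$, with threshold noise $\mathrm{Lap}(2\Delta/\varepsilon')$ and query noise $\mathrm{Lap}(4\Delta/\varepsilon')$, the first crossing time is $\varepsilon'$-DP. With $\Delta=4/k$, this factor contributes at most $\varepsilon/2$ to the log-likelihood ratio.

Let $\mathcal Z$ be the event that $|Z_t|\le1/20$ for all $0\le t\le T$. Since $T+1\le e^\Lambda$, the condition on $k$ gives
$$\Pr[\mathcal Z^c]\le(T+1)e^{-k\varepsilon/640}\le\frac\delta{2n}.\tag{5}$$
Call a round *stable* if the algorithm has not halted and $W_t,W_t'\ge1/2$. This is determined before that round's selection. On $\mathcal Z$, every round before halting under $D$ has $W_t>0.65$ and is therefore stable.

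**Step 2: The selection probabilities.** Let $P_t,P_t'$ be the two laws of the selected index in a stable round. Mixing with the uniform law cannot increase $\mathsf H$. Lemmas C.1(a), C.2 and C.3 thus give, along every transcript,
$$\sum_{t\text{ stable}}\mathsf H(P_t,P_t')^2\le9\cdot\frac{16}{\beta\tau}\Big(\frac{52\rho}k\Big)^2\le\frac{\varepsilon^2}{224\Lambda}.\tag{6}$$

Lemmas C.2 and C.3 also let us apply Lemma C.1(b), in both directions, with $\gamma=52L/k$ and $M=8L$. The additive term is then $4n^{-4}\le\gamma n^{-2}$. It is absorbed by the mass $n^{-2}$ that Step 6 of the algorithm gives every index. The privacy loss $\ell_t=\log(P_t/P_t')$ therefore satisfies
$$|\ell_t|\le9L\gamma\le\frac\varepsilon{4\Lambda}.$$

**Step 3: Composition.** Put $\theta=4\Lambda/\varepsilon\ge1$, so that $|\theta\ell_t|\le1$. The following expectations are under $P_t$.

We use $e^x\le1+x+x^2$ for $|x|\le1$. Together with $\mathbb Ee^{-\ell_t}=1$, this gives $\mathbb E\ell_t\le\mathbb E\ell_t^2$. Also,
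$$\mathsf H(P_t,P_t')^2=\mathbb E(1-e^{-\ell_t/2})^2\ge\tfrac17\mathbb E\ell_t^2 .$$
Hence
$$\mathbb Ee^{\theta\ell_t}\le1+2\theta^2\mathbb E\ell_t^2\le\exp\big(14\theta^2\mathsf H(P_t,P_t')^2\big).$$
The product of $\exp(\theta\ell_t-14\theta^2\mathsf H(P_t,P_t')^2)$ over stable rounds is thus a supermartingale. By (6) and Markov's inequality,
$$\Pr_D\Big[\sum_{t\text{ stable}}\ell_t>\varepsilon/2\Big]\le e^{\Lambda-2\Lambda}=\delta/2 .$$
With Step 1, the log-likelihood ratio of the transcript exceeds $\varepsilon$ with probability at most $\delta$. This implies $(\varepsilon,\delta)$-DP. ∎

### C.3 Proof of Theorem 4.2

For vectors indexed by one round's candidates, write $\langle f,f'\rangle_n=\frac1n\sum_if_if_i'$, with norm $\|\cdot\|_n$. Let $r_{ji}$ and $r_i^*$ be the scores of candidate $i$.

**Lemma C.4 (One round).** *Suppose $\nu$ gives mass at most $1/36$ to members outside $\mathcal G$. Put $e_i=\big(\sum_{j\in\mathcal G}\nu_j(r_{ji}-r_i^*)^2\big)^{1/2}$. For every $w\ge0$ with $\langle1,w\rangle_n=1$, the winning probabilities satisfy*
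$$\langle r^*,w\rangle_n-\sum_ip_ir_i^*\le\tau+13\beta\|w\|_n^2+\frac{7\|e\|_n^2}\beta+\frac1{n\beta}.$$

*Proof.* Members with $|r_{ji}-r_i^*|>3e_i$ have total weight at most $1/9+1/36<1/4$. So $F_i(s)\ge3/4$ for $s\le r_i^*-3e_i$, and $F_i(s)\le1/4$ for $s>r_i^*+3e_i$.

Define $f_i=\min\{u_i(\lambda),(r_i^*+3e_i-\lambda)_+\}$. The properties of $G$ and $\psi$ give
$$\tfrac14(r_i^*-3e_i-\tau-\lambda)_+\le f_i\le(r_i^*+3e_i-\lambda)_+,\qquad0\le u_i(\lambda)-f_i\le\tfrac1n.\tag{7}$$

Evaluate these quantities at $\lambda=\max_iS_i$, whose distribution function is $e^{-A}$. Then $\zeta=A(\lambda)=\langle1,u(\lambda)\rangle_n/\beta$ is a standard exponential variable, and (4) says that $p_i=\mathbb E\,u_i(\lambda)/(n\beta)$. With $V=\langle r^*,w\rangle_n$, it follows that
$$V-\sum_ip_ir_i^*=\frac1\beta\mathbb E\langle V-r^*,u(\lambda)\rangle_n\le\frac1\beta\mathbb E\langle V-r^*,f\rangle_n+\frac1{n\beta}.$$
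The lower and upper bounds on $f$ in (7) give, respectively,
$$V-\lambda\le\tau+\|w\|_n\big(3\|e\|_n+4\|f\|_n\big),\qquad\langle\lambda-r^*,f\rangle_n\le3\|e\|_n\|f\|_n-\|f\|_n^2 .$$
Use $\langle1,f\rangle_n\le\beta\zeta$ and maximize over $\|f\|_n$ to obtain
$$\langle V-r^*,f\rangle_n\le\beta\zeta\big(\tau+3\|w\|_n\|e\|_n\big)+\tfrac14\big(4\beta\zeta\|w\|_n+3\|e\|_n\big)^2 .$$
Since $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=2$, the expectation divided by $\beta$ is at most
$$\tau+8\beta\|w\|_n^2+9\|w\|_n\|e\|_n+\frac{9\|e\|_n^2}{4\beta}.$$
Bounding the cross term by $\frac92(\beta\|w\|_n^2+\|e\|_n^2/\beta)$ completes the proof. ∎

**The algorithm rarely halts.** For $j,l\in\mathcal G$, the variable $d_T(r_j,r_l)^2$ has mean at most $Tv^2$ and variance at most $Tv^2/n$. By Chebyshev's inequality and a union bound, all these distances are at most $\rho$ except with probability $k^2/(nv^2)$.

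When they are, $W_t\ge\frac{39}{40}\cdot\frac{37}{40}>0.9$ in every round. Then $\nu_j\le10/(9k)$, Lemma C.4 applies, and on $\mathcal Z$ the algorithm never halts. These events are independent of the selection randomness. By (5), their failure and the uniform choice in Step 6 together add at most $3k^2/(nv^2)$ to the regret.

**From candidates to the comparator.** In round $t$, let $\hat w_i=\pi^*(y_{ti}|x_t)/\pi_0(y_{ti}|x_t)$ and $\bar w=\langle1,\hat w\rangle_n$. Apply Lemma C.4 with
$$w=\frac{\hat w}{\max\{1,\bar w\}}+(1-\bar w)_+ .$$
This vector has mean one and satisfies
$$\|w\|_n^2\le\|\hat w\|_n^2+1,\qquad\langle r^*,w\rangle_n\ge\langle r^*,\hat w\rangle_n-(\bar w-1)_+ .$$
Now average over the candidates and over $t$.

- The mean of $\langle r^*,\hat w\rangle_n$ is the comparator's value.
- The mean of $(\bar w-1)_+$ is at most $\sqrt{C/n}$.
- The mean of $\|w\|_n^2$ is at most $2C$.
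- On the events above, $\|e\|_n^2\le\frac{10}{9k}\sum_{j\in\mathcal G}\|r_j-r^*\|_n^2$, and the right side has mean at most $\frac{10}9\eta^2$.

Substituting these bounds proves the theorem. ∎

### C.4 Proof of Corollary 4.3

Train on $k$ disjoint shards of size $\lfloor m/k\rfloor$, with independent coins. Put $\eta_0=\eta(\lfloor m/k\rfloor)$. If $18\eta_0>1$, sampling from $\pi_0$ already meets the bound. Otherwise run PrivRace with the parameters of (2) for $\eta=v=18\eta_0$.

Since $v\ge\eta(m)$ and $k\le m$, we have $\log n\le3\ell$, so Theorem 4.1 applies. For fixed training coins, one record affects at most one member. Privacy follows.

By Markov's inequality, each member has error above $9\eta_0$ with probability at most $1/81$, independently of the others. By a Chernoff bound, the ensemble is $(18\eta_0,18\eta_0)$-accurate except with probability $e^{-k/240}\le1/n\le v$. Since $k\ge K$, bound (2) gives regret $O(\sqrt C\eta_0)$.

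Finally, if $T\ge900\Lambda\ell^4$ then $k\lesssim K$. Regularity gives $\eta_0\le\sqrt{2k/K}\,\eta(m/K)\lesssim\eta(m/K)$, which matches Theorem 3.3. ∎
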